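# A $C^{O(C)}\cdot\mathrm{poly}$ time algorithm for high-multiplicity bin packing with one extra bin

Claude

*Autonomous unpublished manuscript*

**Abstract.** In high-multiplicity bin packing the objects have $C$ different weights, and the weights, the multiplicities and the bin capacity $D$ are written in binary. Filippi and Agnetis showed how to come within $C-2$ bins of the optimum. The published algorithms that come within one bin on every instance take time doubly exponential in $C$. We give a deterministic algorithm that comes within one bin in time $C^{O(C)}$ times a fixed polynomial in the input size. More generally, for $0<\varepsilon\le1$, it packs all objects except a set of weight at most $\varepsilon D$ into at most the optimal number of bins, in time $(C/\varepsilon)^{O(C)}$ times a fixed polynomial. For $\varepsilon=C^{-\alpha}$ with any fixed $\alpha>0$, this factor cannot be reduced to $2^{o(C\log C)}$ unless the Exponential Time Hypothesis fails.

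## 1. Introduction

The high-multiplicity bin packing problem is the following.

> **BP$C$** There are $q_j$ objects of weight $p_j$, for $j=1,\dots,C$. Pack them into as few bins of capacity $D$ as possible.

All data are positive integers, $p_j\le D$ and $C\ge2$. We write $b^\star$ for the optimal number of bins, $n\equiv\sum_jq_j$ and $\ell\equiv\log(2Dn)$. We also study a relaxed problem, in which $1/\varepsilon$ is a positive integer.

> **BP$C(\varepsilon)$** Using at most $b^\star$ bins, pack all objects except a set of total weight at most $\varepsilon D$.

A solution of BP$C(1)$ yields a packing of all objects into at most $b^\star+1$ bins.

Filippi and Agnetis [8] round a linear program and obtain at most $b^\star+C-2$ bins, in polynomial time for fixed $C$. Filippi [7] lowered the error to about $C/3$. Other rounding methods have error $O(\log^2C)$ [19] and $O(\log b^\star)$ [11].

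Jansen and Solis-Oba [17] reached $b^\star+1$ in time $2^{2^{O(C)}}\mathrm{poly}(\ell)$. Goemans and Rothvoss [9] solved BP$C$ exactly in polynomial time for fixed $C$. Koana and Kumabe [21] proved it fixed-parameter tractable, and Jansen, Ohnesorge and Schumacher [14] solve it in time $2^{2^{O(C)}}\mathrm{poly}(\ell)$. For exact algorithms, a doubly exponential dependence on $C$ is necessary under the Exponential Time Hypothesis (ETH) [12].

The published bounds for $b^\star$ and for $b^\star+1$ thus have the same form. Two results suggest that the extra bin should help. First, Jansen and Solis-Oba [16] obtain $b^\star+1$ in time $C^{O(C)}\mathrm{poly}(\ell)$ assuming the modified integer round-up property. That property has recently been disproved, and every constant additive error is NP-hard to achieve when $C$ is unrestricted [22]; see also [4]. Second, Jansen, Ohnesorge and Pirotton [13] prove that some packing into $b^\star+1$ bins has only $O(C)$ distinct bin patterns, whereas optimal packings may need $2^{\Omega(C)}$ [15]. Their theorem asserts existence, and guessing $\Theta(C)$ patterns with $C$ entries each already leads to an exponent at least quadratic in $C$.

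Our contribution is a deterministic algorithm that solves BP$C(\varepsilon)$ on every instance in time
$$(C/\varepsilon)^{O(C)}\,\mathrm{poly}(\ell).$$
In particular, it finds a packing into at most $b^\star+1$ bins in time $C^{O(C)}\mathrm{poly}(\ell)$, with $O(C\log C)$ distinct patterns. The result extends to vector bin packing with any number of resources. Under ETH, we show that the order $C\log C$ of the exponent is optimal when $\varepsilon=C^{-\alpha}$ for a fixed $\alpha>0$. We do not prove that it is optimal for $\varepsilon=1$.

The approach is as follows. We pick $O(C)$ patterns and pattern differences, and ignore errors that are moderate integer combinations of them. Few partial sums then remain distinguishable, so approximate solutions, called drafts, can be found as walks in a graph. If the drafts use a rich enough set of patterns, the errors in a sum of $O(C^2)$ drafts can be repaired. If they do not, we can discard many candidate patterns and start again.

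The alternation between cutting and averaging, after remainders have been guessed, comes from the integer programming algorithm of Dadush, Eisenbrand and Rothvoss [3]. Here the integer program has one variable per pattern, so its variables cannot even be listed within our time bound. Computing modulo a basis goes back to Gomory [10]. Treating similar patterns as continuously interchangeable is in the spirit of [17], and additive relaxations of integer programs with listed columns are studied in [2]. Other borrowed tools are credited where they are used.

Running times count bit operations, $\mathrm{poly}(\cdot)$ is a polynomial independent of $C$ and $\varepsilon$, and logarithms have base 2.

Section 2 fixes notation. Section 3 treats a special kind of target vector. Section 4 handles arbitrary instances and proves the lower bound, and Section 5 concludes.

## 2. Preliminaries

We use the parameters
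$$r\equiv C+1,\quad \eta\equiv\frac{\varepsilon}{6C},\quad s\equiv32r\lceil\log(r/\eta)\rceil,\quad K\equiv2r^2,\quad \lambda\equiv\frac{\eta}{160sr^4},\quad \delta\equiv\frac\lambda r. \tag{1}$$
The numbers $s$, $K$, $1/\eta$, $1/\lambda$ and $1/\delta$ are integers bounded by $(C/\varepsilon)^{O(1)}$. The symbol $\|\cdot\|$ denotes the maximum norm.

A *feasible bin pattern* is a vector $x\in\mathbb Z^C$ with $x\ge0$ and $p^Tx\le D$. We represent it by the *point*
$$a(x)\equiv(1,\;p_1x_1/D,\;\dots,\;p_Cx_C/D),$$
whose coordinates are numbered $0,\dots,C$. The set $A$ of all these points lies in $[0,1]^r\cap D^{-1}\mathbb Z^r$.

A *combination* is a list $\sigma=\{(a^1,b_1),\dots,(a^T,b_T)\}$ of *terms*, with $a^k\in A$ and positive integer multiplicities $b_k$. Points may be repeated, and a term whose multiplicity becomes zero is dropped. The *value* of $\sigma$ is $\mathrm{val}(\sigma)\equiv\sum_kb_ka^k$. Coordinate 0 of the value is the number of bins $b(\sigma)$. The *target* for $m$ bins is
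$$t(m)\equiv(m,\;p_1q_1/D,\;\dots,\;p_Cq_C/D).$$

*Remark 1.* Since bins may be empty, $t(m)$ is the value of a combination whenever $m\ge b^\star$.

We use Kannan's theorem [18]: an integer linear program with $k$ variables and encoding length $L$ can be solved deterministically in time $k^{O(k)}\mathrm{poly}(L)$.

A *spanner* of a finite set $S\subset\mathbb R^r$ is a linearly independent subset $G\subseteq S$ such that every element of $S$ equals $\sum_{g\in G}\alpha_gg$ with all $|\alpha_g|\le2$. If $S\subseteq\{0\}$, its spanner is empty. The notion and the following construction are due to Awerbuch and Kleinberg [1].

**Lemma 1.** *Let $S\subset D^{-1}\mathbb Z^r$ consist of vectors of norm at most $\Lambda$, where $\Lambda\ge1$. A spanner of $S$ can be found by maximizing linear functions over $S$. The number of maximizations, the size of their objectives and the remaining work are polynomial in $r$ and $\log(2D\Lambda)$.*

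*Proof.* Start from $G=\emptyset$. Maximize $\pm\varphi$ for each $\varphi$ in a basis of the linear functions vanishing on $G$. This finds an element of $S$ outside the span of $G$ if there is one, and we add it to $G$. Repeat until $G$ spans $S$.

Next maximize the coordinate functions of $G$ and their negatives. If the $g$-coordinate of some $v\in S$ exceeds 2 in absolute value, replace $g$ by $v$. The volume of the parallelepiped spanned by $G$ more than doubles. Since it always lies between $D^{-r}$ and $(r\Lambda)^r$, the claim follows. □

## 3. Sparse targets

Fix $1\le m\le n$. Call $v\in\mathbb Q^r$ *sparse* if some combination with at most $s$ terms and at most $m$ bins has value within $\lambda$ of $v$. Such a combination is a *witness* for $v$. In this section we approximate $Kv$ by a combination, given a sparse $v$ but no witness.

### 3.1. Two lemmas on short corrections

Let $H$ be a set of at most $2r$ rational vectors of norm at most 1, called *steps*. Each $h\in H$ has a positive integer *scale* $u_h$. For $v\in\mathbb R^r$, let $|v|_H$ be the least $\theta\ge0$ for which we can write
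$$v=\sum_{h\in H}k_hh+e,\qquad k_h\in\mathbb Z,\quad |k_h|\le\theta u_h,\quad \|e\|\le\theta. \tag{2}$$
The definition gives
$$|-v|_H=|v|_H,\qquad |v+w|_H\le|v|_H+|w|_H,\qquad |v|_H\le\|v\|.$$
Deciding whether $|v|_H\le\theta$, and finding (2) if so, is an integer program in the variables $k_h$.

The first lemma covers a large box by a number of small neighbourhoods that does not depend on the scales.

**Lemma 2.** *Let $H'\subseteq H$ have at most $r$ elements, and let $\rho$ and $1/\theta$ be positive integers. There is an explicit set $Y\ni0$ of at most $(3\rho r/\theta^2)^r$ vectors such that every*
$$v=\sum_{h\in H'}\alpha_hh\qquad\text{with }|\alpha_h|\le\rho u_h$$
*satisfies $|v-y|_H\le\theta$ for some $y\in Y$.*

*Proof.* Put $w_h\equiv\lceil\theta u_h\rceil$. Let $Y$ consist of the vectors
$$\sum_{h\in H'}(i_hw_h+j_h\theta/r)\,h,\qquad i_h,j_h\in\mathbb Z,\quad |i_h|\le\rho/\theta,\quad 0\le j_h<r/\theta.$$
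There are at most $3\rho r/\theta^2$ choices for each $h$.

Given $v$, take $i_h=\lfloor\alpha_h/w_h\rfloor$ and write
$$\alpha_h=i_hw_h+k_h+j_h\theta/r+f_h,$$
with integers $0\le k_h\le w_h-1$ and $0\le j_h<r/\theta$, and with $0\le f_h<\theta/r$. Then $|i_h|\le\rho/\theta$, $k_h\le\theta u_h$ and $\|\sum_hf_hh\|\le\theta$. □

The second lemma reduces the number of terms. Its exchange is the class exchange of [13], which builds on Eisenbrand and Shmonin [5]. We need a constructive version with a prescribed error.

**Lemma 3.** *For every combination $\sigma$ there is a combination $\sigma'$ with at most $s$ terms such that $b(\sigma')=b(\sigma)$ and $\|\mathrm{val}(\sigma')-\mathrm{val}(\sigma)\|\le\eta$. If $\sigma$ has $T_0\ge1$ terms, then $\sigma'$ can be found in time $(rT_0/\eta)^{O(r)}\mathrm{poly}(\log(2Db(\sigma)))$.*

*Proof.* Suppose that the current combination has $T>s$ terms $(a^k,b_k)$. Choose at most $r$ terms whose vectors $b_ka^k$ form a spanner of all these vectors. Let $H$ consist of their points, with their multiplicities as scales.

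Apply Lemma 2 with $H'=H$, $\rho=2T$ and $\theta=\eta/(2T^2)$. Its box contains the value of every subset of the other terms, and
$$|Y|\le N\equiv(24rT^5/\eta^2)^r.$$
We check that $T-r>\log N$. Put $\tau=T/r>32\log(r/\eta)\ge64$. Then
$$1+\frac{\log N}{r}\le6+6\log(r/\eta)+5\log\tau<\frac\tau2+\frac\tau2=\tau.$$

We can therefore select $\lfloor\log N\rfloor+1$ terms outside the spanner. Two distinct subsets $I,J$ of them are assigned the same element of $Y$. After deleting their common terms and possibly swapping them, we may assume that they are disjoint and that $I\ne\emptyset$. We have
$$\sum_{k\in I}b_ka^k=\sum_{k\in J}b_ka^k+\sum_{h\in H}k_hh+e,$$
with integers $|k_h|\le2\theta u_h\le u_h$ and with $\|e\|\le\eta/T^2$.

Delete the terms in $I$, double the multiplicities in $J$, and add $k_h$ to the multiplicity of the spanner term of $h$. No multiplicity becomes negative, the number of terms decreases, and the value changes by $-e$. Coordinate 0 of $e$ is an integer of absolute value less than 1, so the number of bins is unchanged.

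Repeat while $T>s$. The total error is at most $\sum_{T\ge2}\eta/T^2<\eta$. Each exchange is found by testing at most $4N^2$ pairs of subsets with an integer program in at most $r$ variables. □

### 3.2. An algorithm for a multiple of a sparse target

For $z\in\{0,\dots,1/\delta-1\}^r$, the *cell* with index $z$ is
$$\{a\in A:\ \delta z_i\le a_i\le\delta(z_i+1)\text{ for all }i\}.$$
The cells cover $A$, and each has diameter at most $\delta$.

Let $U$ be the set of integers not exceeding $m$ in the sequence that starts at 1 and continues by $u\mapsto\lfloor(1+\delta)u\rfloor+1$. Then $|U|=O(\ell/\delta)$. For every integer $1\le b\le m$ there is a $u\in U$ with $u\le b\le(1+\delta)u$.

A *class* $\kappa$ consists of a cell and a number $u_\kappa\in U$. For each class we maintain a set $A_\kappa$ of *candidates*. It starts as the cell and shrinks as linear constraints are added. The class is *live* if $A_\kappa\ne\emptyset$.

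If $v$ is sparse, fix a witness for the analysis. Assign to each of its terms $(a^k,b_k)$ a class $\kappa_k$ whose cell contains $a^k$ and for which $u_{\kappa_k}\le b_k\le(1+\delta)u_{\kappa_k}$. The algorithm will preserve the invariant
$$a^k\in A_{\kappa_k}\quad\text{for all }k. \tag{3}$$

**Frames.** Given the candidate sets, choose an *anchor* $c^\kappa\in A_\kappa$ in each live class. Compute a spanner of each of the sets
$$S_1\equiv\{u_\kappa a:\ \kappa\text{ live},\ a\in A_\kappa\},\qquad S_2\equiv\{u_\kappa(a-c^\kappa):\ \kappa\text{ live},\ a\in A_\kappa\}.$$
Each element $u_\kappa a$ of the first spanner gives a *long step* $h=a$. Each element $u_\kappa(a-c^\kappa)$ of the second gives a *short step* $h=a-c^\kappa$, which has norm at most $\delta$. In both cases we record the class $\kappa(h)=\kappa$ and the scale $u_h=u_\kappa$.

Let $H$ be the set of these at most $2r$ steps. Let $Y$ be given by Lemma 2, with the long steps as $H'$, $\rho=4s$ and $\theta=\lambda$. The anchors, $H$ and $Y$ form a *frame*.

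**Drafts.** A *block* of a live class $\kappa$ is a vector
$$w=u_\kappa a+\nu c^\kappa,\qquad a\in A_\kappa,\quad \nu\in\mathbb Z,\quad 0\le\nu\le\delta u_\kappa,$$
together with this representation. We call $a$ its *lead*. A block is the value of a combination with at most two terms. Unlike a product $b\,a(x)$, it depends affinely on the unknowns $x$ and $\nu$.

A *draft* is a sequence of $l\le s$ blocks $w^1,\dots,w^l$ for which there are $y^0=0,y^1,\dots,y^l\in Y$ with
$$|y^{i-1}+w^i-y^i|_H\le3\lambda\quad(1\le i\le l),\qquad |y^l-v|_H\le2\lambda. \tag{4}$$
Adding these bounds shows that every draft satisfies
$$\Bigl|v-\sum_iw^i\Bigr|_H\le5s\lambda. \tag{5}$$
Let $L_\kappa\subseteq A_\kappa$ be the set of leads of those blocks of class $\kappa$ that occur in some draft.

**Lemma 4.** *If $v$ is sparse and (3) holds, then a draft exists and $a^k\in L_{\kappa_k}$ for all $k$.*

*Proof.* For the term $(a^k,b_k)$, put $\kappa=\kappa_k$ and take the block
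$$w^k=u_\kappa a^k+(b_k-u_\kappa)c^\kappa.$$
Then
$$b_ka^k-w^k=\frac{b_k-u_\kappa}{u_\kappa}\cdot u_\kappa(a^k-c^\kappa).$$
The first factor is at most $\delta$, and the second belongs to $S_2$. Hence this vector equals $\sum_h\beta_hh$, summed over the short steps, with $|\beta_h|\le2\delta u_h$. Rounding each $\beta_h$ towards zero leaves an error of norm at most $r\delta=\lambda$. Since $2\delta\le\lambda$, we get
$$|b_ka^k-w^k|_H\le\lambda. \tag{6}$$

Each $b_ka^k$ is an element of $S_1$ multiplied by a number in $[1,2]$. The partial sums $z^i=\sum_{k\le i}b_ka^k$ therefore lie in the box used to define $Y$. Choose $y^i\in Y$ with $|z^i-y^i|_H\le\lambda$, taking $y^0=0$. Together with (6), this gives the first part of (4). The second part holds because the value of the witness is within $\lambda$ of $v$. So the blocks $w^k$ form a draft. □

Let $G_\kappa$ be a spanner of $L_\kappa$. A live class is *settled* if every $a\in A_\kappa$ can be written as
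$$a=\sum_{g\in G_\kappa}\alpha_gg\qquad\text{with all }|\alpha_g|\le4r.$$

**Lemma 5.** *If a draft exists and every live class is settled, then there is a combination with at most $2sK$ terms whose value is within $\eta$ of $Kv$.*

*Proof.* Let $\mathcal K\equiv\{\kappa(h):h\in H\}$, so that $|\mathcal K|\le2r$. For each $\kappa\in\mathcal K$ and each $g\in G_\kappa$, take a separate copy of a draft containing a block of class $\kappa$ with lead $g$. This gives at most $2r^2=K$ drafts. Add copies of any draft until there are exactly $K$.

The terms of all their blocks form a combination $\sigma$ with at most $2sK$ terms. Each of the above pairs $(\kappa,g)$ has its own term $(g,u_\kappa)$ in $\sigma$.

Put $\xi\equiv5sK\lambda=\eta/(16r^2)$. By (5),
$$Kv=\mathrm{val}(\sigma)+\sum_{h\in H}k_hh+e,\qquad k_h\in\mathbb Z,\quad |k_h|\le\xi u_h,\quad \|e\|\le\xi. \tag{7}$$
We absorb the middle sum into $\sigma$, one class at a time.

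Fix $\kappa\in\mathcal K$. A step of class $\kappa$ is an element of $A_\kappa$ or a difference of two such elements. Its coordinates in $G_\kappa$ are thus at most $8r$ in absolute value. It follows that
$$\sum_{h:\,\kappa(h)=\kappa}k_hh=\sum_{g\in G_\kappa}\gamma_gg,\qquad |\gamma_g|\le2r\cdot\xi u_\kappa\cdot8r\le u_\kappa.$$
Coordinate 0 of this equation shows that $\sum_g\gamma_g$ is an integer. So we can round each $\gamma_g$ up or down to an integer $\gamma'_g$ while preserving the sum. We still have $|\gamma'_g|\le u_\kappa$. All points of $G_\kappa$ lie in the cell of $\kappa$, and hence
$$\Bigl\|\sum_g(\gamma_g-\gamma'_g)g\Bigr\|=\Bigl\|\sum_g(\gamma_g-\gamma'_g)(g-c^\kappa)\Bigr\|\le r\delta=\lambda.$$
Change the multiplicity of the term belonging to $(\kappa,g)$ from $u_\kappa$ to $u_\kappa+\gamma'_g\ge0$.

When this has been done for all $\kappa\in\mathcal K$, equation (7) shows that the value is within $\xi+2r\lambda\le\eta$ of $Kv$. □

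The two lemmas lead to the following procedure, with input $v$ and $m$.

**Algorithm 1**

*Step 1.* For every class $\kappa$, let $A_\kappa$ be its cell.

*Step 2.* Build a frame. If there is no draft, report failure. Otherwise compute a spanner $G_\kappa$ of $L_\kappa$ for every live class.

*Step 3.* If some live class $\kappa$ is not settled, replace $A_\kappa$ by
$$A_\kappa\cap\Bigl\{\sum_{g\in G_\kappa}\alpha_gg:\ |\alpha_g|\le2\text{ for all }g\Bigr\}$$
and go to Step 2. We call this operation a *cut*.

*Step 4.* Return the combination constructed in Lemma 5.

If $G_\kappa$ is empty, the cut makes $A_\kappa$ empty, because $0\notin A$.

**Lemma 6.** *Each class is cut $O(r^2\log(rD))$ times.*

*Proof.* Let $P\equiv\mathrm{conv}(A_\kappa\cup-A_\kappa)$, and let $k\le r$ be its dimension. Volumes are taken in the span of $P$. We claim that a cut either reduces the span of $A_\kappa$ or at least halves the volume of $P$.

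Suppose that the span is not reduced. Then $G_\kappa$ is a basis of it. Since $\kappa$ is not settled, some coordinate function $\varphi$ of this basis has maximum $M>4r$ on $P$.

Let $f(t)$ be the $(k-1)$-dimensional volume of $P\cap\{\varphi=t\}$, normalized so that $\mathrm{vol}(P)=\int f$. Symmetry and the Brunn–Minkowski inequality give $f(t)\le f(0)$. After the cut, the new body lies in $P\cap\{|\varphi|\le2\}$, so its volume is at most $4f(0)$. On the other hand, $P$ contains two cones over its central section, with apices at $\varphi=\pm M$. Hence
$$\mathrm{vol}(P)\ge2Mf(0)/k>8f(0),$$
which proves the claim.

While the class is live, $\mathrm{vol}(P)$ lies between $(rD)^{-r}$ and $(2r)^r$, because $A\subset[0,1]^r\cap D^{-1}\mathbb Z^r$. There are thus $O(r\log(rD))$ cuts in each of at most $r$ dimensions. □

A cut keeps all of $L_\kappa$, so it preserves (3) by Lemma 4. The same lemma shows that Step 2 never fails for a sparse $v$. With Lemmas 5 and 6, we obtain the following result.

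**Theorem 1.** *Algorithm 1 terminates on every input. If $v$ is sparse, it returns a combination. Every returned combination has at most $2sK$ terms and a value within $\eta$ of $Kv$.*

## 4. Arbitrary instances

Lemma 3 gives a combination with at most $s$ terms whose value is close to $t(m)$, for every $m\ge b^\star$. Divide its multiplicities by $K$. The quotients form a witness as in Section 3. The remainders involve at most $sK$ bins, and we can approximate them from a list.

**Lemma 7.** *In time $(C/\varepsilon)^{O(C)}\mathrm{poly}(\ell)$ one can compute a list $\mathcal R$ of $(C/\varepsilon)^{O(C)}$ combinations, each with at most $sK$ bins, such that the value of every combination with at most $sK$ bins is within $\eta$ of the value of a member of $\mathcal R$.*

*Proof.* Use integer programming to find one point in every nonempty cell. A sum of at most $sK$ indices of nonempty cells lies in $\{0,\dots,sK/\delta\}^r$. Dynamic programming over the number of summands finds all such sums, with one representation of each. Replacing the indices by the chosen points gives $\mathcal R$.

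Consider a combination with at most $sK$ bins, and let $z$ be the sum of the cell indices of its bins. Its value lies in $\delta z+[0,sK\delta]^r$, and so does the value of the member of $\mathcal R$ stored for $z$. By (1), $sK\delta\le\eta$. □

### 4.1. Packing all but a small weight

The next algorithm tests a number of bins $m$, where $1\le m\le n$. Write $t=t(m)$.

**Algorithm 2**

*Step 1.* Compute the list $\mathcal R$ of Lemma 7.

*Step 2.* Run Algorithm 1 for every $v\in t/K+\lambda\mathbb Z^r$ with $\|v-t/K\|\le s+1$.

*Step 3.* Look for an output $\sigma$ of Step 2 and a $\sigma'\in\mathcal R$ such that
$$\|\mathrm{val}(\sigma)+\mathrm{val}(\sigma')-t\|\le4\eta.$$
If there is no such pair, reject $m$.

*Step 4.* Join $\sigma$ and $\sigma'$, and apply Lemma 3. For each $j$, delete from the resulting bins the objects of weight $p_j$ in excess of $q_j$. Accept $m$ and return these bins.

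**Theorem 2.** *Algorithm 2 accepts if $m\ge b^\star$. Whenever it accepts, it packs all objects except a set of weight at most $\varepsilon D$ into at most $m$ bins, using at most $s+2C$ distinct patterns.*

*Proof.* Let $m\ge b^\star$. By Remark 1 and Lemma 3, there is a combination $\{(a^k,b_k)\}$ with $m$ bins and at most $s$ terms whose value is within $\eta$ of $t$. Write $b_k=Kb'_k+b''_k$ with integers $b'_k\ge0$ and $0\le b''_k<K$. Put
$$v^\star\equiv\sum_kb'_ka^k,\qquad w^\star\equiv\sum_kb''_ka^k.$$
Then $\|Kv^\star+w^\star-t\|\le\eta$ and $\|w^\star\|\le\sum_kb''_k\le sK$. Consequently $\|v^\star-t/K\|\le s+1$.

Some $v$ considered in Step 2 is therefore within $\lambda$ of $v^\star$, and this $v$ is sparse. By Theorem 1, it yields a combination $\sigma$ with value within $\eta$ of $Kv$. By Lemma 7, some $\sigma'\in\mathcal R$ has value within $\eta$ of $w^\star$. Hence
$$\|\mathrm{val}(\sigma)+\mathrm{val}(\sigma')-t\|\le\eta+K\lambda+\eta+\eta\le4\eta,$$
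and $m$ is accepted.

Now let $m$ be any accepted number. After Lemma 3 is applied in Step 4, the combination has at most $s$ terms and a value within $5\eta<1$ of $t$. It thus has exactly $m$ bins. If they hold $q'_j$ objects of weight $p_j$, then $p_j|q'_j-q_j|\le5\eta D$. The objects left unpacked weigh at most $5C\eta D\le\varepsilon D$.

To delete the surplus of one weight, go through the groups of identical bins, removing all objects of that weight until the surplus is used up. At most one group is split. It splits into at most three groups: bins cleared of that weight, one partly cleared bin, and untouched bins. Their sizes are found by one division. So each weight adds at most two patterns. □

### 4.2. Running time

We can now state the main result.

**Theorem 3.** *BP$C(\varepsilon)$ can be solved deterministically in time $(C/\varepsilon)^{O(C)}\mathrm{poly}(\ell)$, using $O(C\log(C/\varepsilon))$ distinct patterns. In particular, for every BP$C$ instance, a packing into at most $b^\star+1$ bins with $O(C\log C)$ distinct patterns can be found in time $C^{O(C)}\mathrm{poly}(\ell)$.*

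*Proof.* We use binary search, maintaining a number $m_0<b^\star$ and an accepted number $m_1$. Initially $m_0=0$ and $m_1=n$. A rejected midpoint is smaller than $b^\star$ by Theorem 2, and it replaces $m_0$. An accepted midpoint replaces $m_1$. After $O(\ell)$ calls we have $m_1=m_0+1\le b^\star$, and the bins returned for $m_1$ solve BP$C(\varepsilon)$. This argument does not require acceptance to be monotone in $m$. For $\varepsilon=1$, one further bin takes the remaining objects.

It remains to bound the time of Algorithm 2. Call a quantity *admissible* if it is at most $(C/\varepsilon)^{O(C)}\mathrm{poly}(\ell)$. A product of a constant number of admissible quantities is admissible.

The number of vectors $v$, the number of classes and $|Y|$ are admissible. By Lemma 6, so is the number of rounds of Algorithm 1, whether or not $v$ is sparse. We examine one round.

*Encoding lengths.* The set $A_\kappa$ is described by linear constraints on $x\in\mathbb Z^C$. Each cut adds $O(r)$ constraints, computed by linear algebra from at most $r$ points of $A$. Their size is polynomial in $r$ and $\log(2D)$, and it does not grow from round to round. By Lemma 6, the whole description has size polynomial in $C$, $\ell$ and $\log(1/\varepsilon)$. The same bound holds for $v$, the steps, the scales and the elements of $Y$.

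*The frame.* Finding an anchor, or maximizing a linear function over $A_\kappa$, is an integer program in $C$ variables. By going through the classes we can maximize over $S_1$ and $S_2$. Lemmas 1 and 2 then give the frame in admissible time.

*The drafts.* Form a directed graph on $Y$. It has an arc $(y,y')$ if, for some live class $\kappa$, the conditions
$$a(x)\in A_\kappa,\qquad 0\le\nu\le\delta u_\kappa,\qquad |y+u_\kappa a(x)+\nu c^\kappa-y'|_H\le3\lambda \tag{8}$$
have an integer solution $(x,\nu)$. By (2), system (8) is an integer linear program in $x$, $\nu$ and the $k_h$, which are at most $3r$ variables. Store one block for each arc.

Call $y$ *final* if $|y-v|_H\le2\lambda$. A draft exists exactly when some walk of length at most $s$ leads from 0 to a final node. Call an arc *useful* if it lies on such a walk. Two breadth-first searches identify the useful arcs.

*The leads.* The set $L_\kappa$ consists of the points $a(x)$ that occur in solutions of (8), for the class $\kappa$ and some useful arc. We can therefore maximize a linear function over $L_\kappa$ with one integer program per useful arc. Extending the best arc by shortest walks at both ends recovers a draft containing the maximizer. Lemma 1 thus gives $G_\kappa$, together with the drafts needed in Lemma 5.

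To test whether $\kappa$ is settled, maximize and minimize over $A_\kappa$ the coordinate functions of $G_\kappa$ and a basis of the linear functions vanishing on $G_\kappa$. In the last round, one further integer program gives (7).

Every integer program above has at most $3r$ variables, so Algorithm 1 takes admissible time by Kannan's theorem. Steps 1 and 3 of Algorithm 2 do so by Lemma 7. Step 4 applies Lemma 3 to at most $3sK$ terms, which also takes admissible time. □

In *vector bin packing*, a bin has positive integer capacities $D_1,\dots,D_k$. An object of type $j$ needs an integer amount $0\le p_{ij}\le D_i$ of resource $i$, and these amounts are not all zero.

**Corollary 1.** *For vector bin packing with $C$ object types, binary multiplicities and any number of resources, a packing into at most $b^\star+1$ bins can be found in time $C^{O(C)}$ times a fixed polynomial in the input size.*

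*Proof.* Replace $p_j/D$ by $\pi_j\equiv\max_ip_{ij}/D_i$ in the definitions of $a(x)$ and $t(m)$, and use $\prod_iD_i$ as the common denominator. The patterns are still the integer points of an explicit polytope, they are closed under deleting objects, and $A\subset[0,1]^r$. The preceding proofs therefore apply. The numbers $q''_j$ of unpacked objects satisfy $\sum_j\pi_jq''_j\le1$, so these objects fit into one bin. □

*Remark 2.* The analysis in [8] fixes $C$ and counts arithmetic operations, and its bound does not involve $q$. The same can be achieved here. Section 4.2 of [8] computes, with $O(\mathrm{poly}(\log D))$ operations, an optimal basic solution $(y_x)$ of the relaxation
$$\min\Bigl\{\sum_xy_x:\ \sum_xy_xx=q,\ y\ge0\Bigr\}.$$
The constraint matrix has $C$ rows and integer entries between 0 and $D$. By the proximity theorem of Eisenbrand and Weismantel [6], some optimal integer solution is within $\ell_1$-distance $\Delta\equiv C(2CD+1)^C$ of $y$. We may thus fix $\max\{0,\lceil y_x\rceil-\Delta\}$ bins of each pattern $x$ without loss. At most $C\Delta D$ objects remain, and Theorem 3 applies to them with $\ell=O(C\log(CD))$.

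### 4.3. A conditional lower bound

For $\varepsilon=1/\lceil C^\alpha\rceil$ with $\alpha$ fixed, Theorem 3 gives time $2^{O(C\log C)}\mathrm{poly}(\ell)$. We show that this is optimal under ETH, up to the constant in the exponent. Knop, Pilipczuk and Wrochna [20] proved a bound of this kind for integer programs with few constraints. Aggregating a linear system into object weights is the method of [12, 15].

**Theorem 4.** *Fix $\alpha>0$. Unless ETH fails, no deterministic algorithm running in time $2^{o(C\log C)}\mathrm{poly}(\ell)$ can, on every instance, pack all objects except a set of weight at most $C^{-\alpha}D$ into at most $b^\star$ bins.*

*Proof.* We may assume that $\alpha\le1$ is rational. Under ETH, no algorithm decides in time $2^{o(N)}$ whether a graph with $N=3m$ vertices and maximum degree four can be partitioned into triangles [23]. Such a graph has at most $2N$ triangles. We assume that it has at least one and that $N$ is large. Auxiliary symbols in this proof are local to it.

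*Encoding the triangles.* Put $g\equiv\lfloor(\alpha/2)\log N\rfloor$ and $d\equiv\lceil N/g\rceil$. Split the vertices into $d$ nonempty groups of sizes $g_i\le g$. Assign to the vertices of group $i$ the multiples $1,2,\dots,2^{g_i-1}$ of the $i$th unit vector of $\mathbb Z^d$. The vector of a triangle is the sum of the vectors of its vertices. Let $f\equiv(2^{g_i}-1)_{i\le d}$.

Writing $2^{g_i}-1$ as a sum of powers of two takes at least $g_i$ summands, with equality only for the binary expansion. Since $\sum_ig_i=3m$, the graph has a triangle partition if and only if $f$ is a sum of $m$ triangle vectors, repetitions allowed.

Label the groups by distinct strings of $\lceil\log d\rceil$ bits. A *test* is a set $S$ of groups obtained by prescribing at most three bits. Write $y(S)\equiv\sum_{i\in S}y_i$.

If $y\ge0$ agrees with a triangle vector on all tests, then it equals that vector. Indeed, for each group $i$, some test contains $i$ and excludes all other groups met by the triangle. This shows first that $y$ vanishes outside the groups of the triangle, and then that it has the right entries on them.

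*A linear system.* Place the triangle vectors in a table $(f^{ij})$ with $d$ rows and $2g$ columns, repeating some if necessary. Put $M\equiv3\cdot2^g$. Consider nonnegative integer vectors $y,\rho\in\mathbb Z^d$ and $\tau\in\mathbb Z^{2g}$ subject to
$$\sum_i\rho_i=\sum_j\tau_j=1,\qquad \Bigl|y(S)-\sum_if^{ij}(S)\rho_i\Bigr|\le M(1-\tau_j)\quad\text{for all }j\text{ and all tests }S.$$
In every solution, $\rho$ and $\tau$ select a position $(i,j)$ and $y=f^{ij}$. Conversely, every position gives a solution.

Introduce slack variables for the $O(\log^4N)$ linear inequalities. In a solution each slack is at most $2M$, so the sum of all variables is bounded by an integer $L=O(M\log^4N)$ with $L\ge2$. One more variable makes this sum equal to $L$. We obtain a system
$$Ex=e,\qquad \mathbf 1^Tx=L,\qquad x\ge0\text{ integer}, \tag{9}$$
with at most $3d$ variables. The entries of $E$ and $e$ are integers of absolute value at most $M$.

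*The weights.* Let $R$ be the number of rows of $E$, and put $B\equiv10LM$. Give variable $k$ the weight $p_k$, and define the capacity, by
$$p_k\equiv B^{R+1}+\sum_{l=1}^RB^{l-1}E_{lk},\qquad D\equiv LB^{R+1}+\sum_{l=1}^RB^{l-1}e_l.$$
Both sums have absolute value at most $B^R$, so $D/(2L)<p_k<D$. A feasible pattern $x$ therefore has fewer than $2L$ objects, and all entries of $Ex-e$ are smaller than $B$ in absolute value. Successive reduction modulo $B$ shows that $p^Tx=D$ holds if and only if $x$ satisfies (9).

*The multiplicities.* Enumerate all $\bar\rho\in\{0,\dots,2g\}^d$ and $\bar\tau\in\{0,\dots,d\}^{2g}$. There are
$$(2g+1)^d(d+1)^{2g}=2^{o(N)}$$
choices. For each of them, extend $(f,\bar\rho,\bar\tau)$ to a vector $q\ge0$ with $Eq=me$ and $\mathbf 1^Tq=mL$. These equations determine the remaining entries, and we discard the choice if no such $q$ exists.

Since $p^Tq=mD$, the instance $(p,q,D)$ fits into $m$ bins exactly when $q$ is a sum of $m$ solutions of (9). In that case $f$ is a sum of $m$ triangle vectors. Conversely, a triangle partition occupies $m$ distinct positions of the table, and its row and column counts are among the enumerated choices. So the graph has a triangle partition if and only if $b^\star=m$ for one of these instances.

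Drop the types of multiplicity zero and merge equal weights. The $d$ variables $y_i$ have positive multiplicities. They also have distinct columns in $E$, and hence distinct weights. Thus $d\le C\le3d$, which gives $C=\Theta(N/\log N)$ and $C\log C=O(N)$. Moreover, $\ell$ is polynomial in $N$.

Finally, $L=O(N^{\alpha/2}\log^4N)$, so every weight exceeds $C^{-\alpha}D$. The assumed algorithm must then pack all objects, and so it determines $b^\star$. Running it on all the instances decides the triangle problem in time $2^{o(N)}$. □

## 5. Conclusions and open questions

One extra bin allows high-multiplicity bin packing to be solved in time $C^{O(C)}\mathrm{poly}(\ell)$. We close by relating this result to earlier work.

- The error $C-2$ of Filippi and Agnetis [8] drops to 1, a strict improvement for $C\ge4$. By Remark 2, their form of the time bound for fixed $C$ is retained. Our constants are much larger, and the algorithm is not intended for practical use.
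- For error 1, the factor $2^{2^{O(C)}}$ of [17] drops to $2^{O(C\log C)}$, and the round-up assumption of [16] is no longer needed. Under ETH, the lower bound of [12] rules out such a running time for exact algorithms.
- Theorem 4 concerns polynomially small $\varepsilon$. For $b^\star+1$ bins, polynomial dependence on $C$ is impossible unless P = NP [22], but we do not know whether time $2^{O(C)}\mathrm{poly}(\ell)$ can be achieved.
- Our packing into $b^\star+1$ bins has $O(C\log C)$ distinct patterns. This is more than the $2C$ patterns of the solution in [8], and more than the $O(C)$ shown to suffice in [13]. We have not attempted to reach a linear number of patterns within the same time bound.
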